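\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Differential Privacy at the Price of One Record: A Cell-Count Threshold for Arbitrary Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Differential Privacy at the Price of One Record}
\institute{}
\maketitle

\begin{abstract}
For the relative risk and the odds ratio, privacy noise is known to matter little once the cell counts are large. We determine how far this rule extends. Take any real statistic of a contingency table with $k$ cells, unknown cell probabilities, and expected counts at least $\lambda\ge1$. Let $\eps\le1$, and let $\tau$ bound the effect of one record outside an event of probability $o(\eps)$; a leave-one-out bound suffices. If $\lambda\eps^2/\log k\to\infty$, then a single pure $\eps$-differentially private mechanism, given neither the probabilities nor $\tau$, returns with probability $1-o(1)$ the statistic plus Laplace noise of a published scale at most $(1+o(1))\tau/\eps$. The threshold is sharp in order: if $\lambda\eps^2/\log k\to0$ and $k$ is even, the conclusion fails for some table and statistic. The positive result extends to nonparametric models that can be privately learned to small relative error, and it converts any confidence interval into a private one. For arbitrary i.i.d.\ models, we show that a power function is asymptotically attainable at every fixed $\eps$ exactly when it is attainable by tests on which one record has vanishing influence, allowing $o(n)$ extra records in both cases. Records take values in finite sets of any size. The mechanisms are run by the curator and are not computationally efficient.
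\end{abstract}

\section{Introduction}

An analyst who is asked to work under differential privacy (DP) usually has a statistic in mind already, and wants to know whether it will survive. Shoham and Ligett~\cite{SL26,SL25} answer this for the relative risk (RR) and the odds ratio (OR) of a $2\times2$ table. Although these ratios have very large worst-case sensitivity, their privacy error is of order $1/\eps$ times the effect of one record on a typical table. The two authors conclude that privacy is cheap when the counts are large, and that it is expensive mainly when the non-private analysis was already fragile.

Is this a fact about ratios, or about privacy? Their proof applies the delta method to two noisy counts. It says nothing about a statistic that involves thousands of cells, a model selection step, or a discontinuity. There is also reason for doubt. An $\eps$-DP mechanism must nearly ignore any $1/\eps$ records, whereas the usual check for fragility, the jackknife, leaves out one record at a time. Moreover, the typical effect of a record depends on the unknown distribution, and the mechanism must serve all distributions at once.

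We show that the rule holds for every statistic, and we find how large the counts must be. Suppose that a table has $k$ cells, with expected counts much larger than $\log k/\eps^2$. Then any statistic can be released as though its global sensitivity were the typical influence of one record (Theorem~\ref{thm:main} and Corollary~\ref{cor:tables}). The leading constant is $1$, no data are discarded, and no bound on the range is needed. The mechanism adapts to the influence under the true distribution, and its privacy guarantee holds for all datasets. This yields private versions of arbitrary confidence intervals (CIs, Corollary~\ref{cor:ci}) and a characterization of the statistics for which privacy is free (Corollary~\ref{cor:free}).

When the counts are much smaller than $\log k/\eps^2$, the rule is false (Theorem~\ref{thm:lower}). A statistic can then be unaffected by any single record and still be impossible to release. Even so, a weaker rule holds for tests in every i.i.d.\ model, at the cost of a few extra records (Theorem~\ref{thm:tests}).

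\textbf{Related work.} Smooth sensitivity~\cite{NRS}, propose-test-release~\cite{DL} and the inverse sensitivity mechanism~\cite{AD} avoid global sensitivity. Their guarantees depend on the worst dataset within order $1/\eps$ or more changes of the observed one. Down-local methods~\cite{CD,LRSS} use only deletions, but still take a worst case over sets of records. Sample-and-aggregate preserves the limit law of generically asymptotically normal statistics~\cite{Smith}. The strongest black-box result we know is due to Steinke and Steinke~\cite{SS}. It matches the accuracy of the statistic on a smaller sample, with the failure probability multiplied by a covering number. That number is exponential in $1/\eps$ when at most half the sample is discarded. In the models it covers, Theorem~\ref{thm:main} needs only one-record stability, with failure probability $o(\eps)$. The proof of Theorem~\ref{thm:tests} borrows the down-local idea of~\cite{LRSS,SS}.

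Borgs et al.~\cite{BCSZ} extend any private mechanism from a set of typical datasets, provided it satisfies group privacy for all pairs in that set. We assume something only about neighboring pairs. Dixit et al.~\cite{DJRT} test the Lipschitz property under a given product distribution, with applications to a distributional relaxation of privacy; see also~\cite{BF}.

Our Lemma~\ref{lem:proj} is an approximation result in the spirit of Lusin-type theorems for Sobolev functions~\cite{ABT}. Its proof uses the Crandall--Tartar principle for maps that preserve order and mass~\cite{CT}, and resembles Petridis's proof of Pl\"unnecke's inequality~\cite{Pet}. We also use the known fact that posterior sampling is private when the likelihood is smooth~\cite{DNMR}.

\section{Preliminaries}

A dataset is a point $D$ of $\mathcal D=\mathcal X_1\times\dots\times\mathcal X_n$. The sets $\mathcal X_i$ are finite, and none of our bounds depends on their sizes. We write $D\sim D'$ if the datasets differ in exactly one record. A \emph{statistic} is any function $f:\mathcal D\to\mathbb R$, and a \emph{model} is any set $\mathcal P$ of distributions on $\mathcal D$. Private quantities carry a tilde, $\TV$ is total variation distance, and $C$ denotes absolute constants that may differ between occurrences.

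\subsection{The Influence of One Record}

\begin{definition}[Influence]
The influence $\tau_\delta(f,P)$ is the least $\tau\ge0$ for which some set $G$ with $P(G)\ge1-\delta$ satisfies
\begin{equation}\label{eq:edge}
|f(D)-f(D')|\le\tau\qquad\text{for all }D\sim D'\text{ with }D,D'\in G.
\end{equation}
\end{definition}

The influence is nonincreasing in $\delta$, and is at most the $(1-\delta)$ quantile of the local sensitivity $\max_{D'\sim D}|f(D)-f(D')|$. It is also controlled by the jackknife. Let $f_{-i}$ be any statistic that ignores record $i$. Suppose that, with probability $1-\delta$, all the differences $f(D)-f_{-i}(D)$ lie in a fixed interval of length $\tau$. Taking $G$ to be this event gives $\tau_\delta(f,P)\le\tau$.

Condition~\eqref{eq:edge} does not bound $|f(D)-f(D')|$ for two points of $G$ at distance two, since the paths between them may leave $G$. This is why Lipschitz extension does not apply.

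\subsection{Differential privacy}

A mechanism $\mathcal M$ is \emph{$\eps$-DP} if $\prob(\mathcal M(D)\in E)\le e^\eps\prob(\mathcal M(D')\in E)$ for all $D\sim D'$ and all events $E$. A standard Laplace variable $Z$ has density $e^{-|z|}/2$. We use the following standard facts~\cite{DR}. If $|g(D)-g(D')|\le\Delta$ for all neighbors, then $g(D)+(\Delta/\eps)Z$ is $\eps$-DP. Privacy parameters add under adaptive composition and are preserved by post-processing. Changing $j$ records changes output probabilities by a factor of at most $e^{j\eps}$, and by an additive amount of at most $j\eps$.

Call $q:\mathcal D\to[0,\infty)$ \emph{$a$-smooth} if $q(D')\le e^aq(D)$ for all $D\sim D'$. Such a function is either positive or identically zero. Sums of $a$-smooth functions are $a$-smooth, and the parameters add under products and quotients.

\section{Theoretical results}

\subsection{Setting}

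Our main theorem needs one property of the model: a cheap private pilot must estimate the distribution of a record to small relative error.

\begin{definition}[Learnable model]
A model $\mathcal P$ is \emph{$(\kappa,\beta)$-learnable} if there is a $\kappa$-DP mechanism with the following properties. It has finitely many possible outputs, each a product distribution $R$ of full support. For every $P\in\mathcal P$, when its input is drawn from $P$, the function $P/R$ is $\kappa$-smooth with probability at least $1-\beta$.
\end{definition}

The accuracy is per record, so the joint laws $P$ and $R$ may be nearly singular.

In a \emph{table model}, the records form public groups of fixed sizes. They are independent, and identically distributed within each group. The possible values in each group are divided into cells, with $k\ge2$ cells in total. In an ordinary contingency table each cell is a single value. The setting of~\cite{SL26} has two groups and $k=4$.

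\begin{lemma}[Large counts give learnability]\label{lem:learn}
Let $\kappa,\beta\in(0,1]$. Suppose that, throughout a table model, every cell has expected count at least $\lambda\ge1000\log(3k/\beta)/\kappa^2$, and the probabilities of values in a common cell differ by a factor of at most $e^{\kappa/2}$. Then the model is $(\kappa,\beta)$-learnable.
\end{lemma}

\begin{proof}
Add Laplace noise of scale $2/\kappa$ to each count, round, and clip to $[1,n]$. In each group, let $R$ choose a cell in proportion to its noisy count and then a uniform value in that cell.

Consider a count with mean $\mu\ge\lambda$. Its sampling error exceeds $\kappa\mu/18$ with probability at most $2e^{-\kappa^2\lambda/972}$, by Chernoff's bound. The noise does so with probability at most $e^{-\kappa^2\lambda/36}$, and the rounding error never does. So with probability at least $1-\beta$, all noisy counts are within a factor $1\pm\kappa/6$ of their means. Since $(1+\kappa/6)/(1-\kappa/6)\le e^{\kappa/2}$, the function $P/R$ is then $\kappa$-smooth. \qed
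\end{proof}

The lemma also covers nonparametric models. Consider densities on a cube whose logarithms share a modulus of continuity, discretized on an arbitrarily fine regular grid. For fixed $\kappa$ and $\beta$, a bounded number of cells suffices and $\lambda$ is of order $n$.

\subsection{Estimates and Confidence Intervals}

\begin{theorem}\label{thm:main}
Let $\eps>0$, $0<\beta\le\min(1,1/\eps)$ and $\delta=\beta^7\eps$. Let $\mathcal P$ be $(\beta^3\eps,\beta)$-learnable. For every statistic $f$ there is an $\eps$-DP mechanism with output $(\widetilde f,\widetilde b)$ such that, for every $P\in\mathcal P$, with probability at least $1-C\beta$,
\[
\widetilde f=f(D)+\widetilde b\,Z
\qquad\text{and}\qquad
0\le\widetilde b\le(1+C\beta)\,\frac{\tau_\delta(f,P)}{\eps}.
\]
Here $D$ is drawn from $P$, and $Z$ is a standard Laplace variable, defined on an extension of the probability space and independent of $(D,\widetilde b)$.
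\end{theorem}

We have not optimized the powers of $\beta$. Using Lemma~\ref{lem:learn} and letting $\beta\to0$ slowly gives the asymptotic form.

\begin{corollary}\label{cor:tables}
Consider a sequence of ordinary contingency tables with $k$ cells, and let $\mathcal P$ contain all cell probabilities with expected counts at least $\lambda$. Suppose that $\eps$ is bounded, $\delta=o(\eps)$, and
\[
\lambda\eps^2/\log k\to\infty .
\]
For any statistics $f$ there are $\eps$-DP mechanisms such that $\widetilde f=f(D)+\widetilde bZ$ and $\widetilde b\le(1+o(1))\tau_\delta(f,P)/\eps$ with probability $1-o(1)$, uniformly over $P\in\mathcal P$.
\end{corollary}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. By a minimax argument, it suffices to treat each prior on $\mathcal P$. Given the pilot, the posterior is smooth, so we can privately draw a candidate distribution, with a tilt toward small influence. Conditionally on this draw, the data are no longer independent, but they have a smooth density with respect to the pilot. Under such a density we locate $f$ privately in a long interval. We then replace its position in that interval by a nearby statistic of global sensitivity $(1+O(\beta))\tau$. Almost the whole privacy budget goes to this last statistic, which gives the constant $1$.

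Because the noise scale is published, the theorem applies to the endpoints of any CI, whether Wald, exact or bootstrap.

\begin{corollary}\label{cor:ci}
Suppose that the assumptions of Theorem~\ref{thm:main} hold with $\eps/2$ in place of $\eps$. Let $[\ell_1(D),\ell_2(D)]$ be a CI with coverage at least $1-\alpha$ on $\mathcal P$. There is an $\eps$-DP interval with coverage at least $1-\alpha-C\beta$ on $\mathcal P$. Under each $P\in\mathcal P$, with probability at least $1-C\beta$, it contains $[\ell_1,\ell_2]$ and is longer by at most
\[
C\log(1/\beta)\,\bigl(\tau_\delta(\ell_1,P)+\tau_\delta(\ell_2,P)\bigr)/\eps .
\]
\end{corollary}

\begin{proof}
Release both endpoints, and move each outward by $\log(1/\beta)$ times its published scale. Then use $\prob(|Z|>\log(1/\beta))=\beta$. \qed
\end{proof}

The influence also determines when privacy is asymptotically free. Below, $s_n(P)>0$ is any yardstick, such as the standard error, and all limits are uniform over $P\in\mathcal P_n$.

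\begin{corollary}\label{cor:free}
Fix $\eps>0$, and let $\mathcal P_n$ be $(\kappa_n,\beta_n)$-learnable with $\kappa_n,\beta_n\to0$. For any statistics $f_n$, the following are equivalent.
\begin{enumerate}
\item[(i)] There are $\eps$-DP estimators with $\widetilde f_n-f_n=o_P(s_n)$.
\item[(ii)] There are statistics $h_n$ and numbers $\delta_n\to0$ with $h_n-f_n=o_P(s_n)$ and $\tau_{\delta_n}(h_n,P)=o(s_n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Given (ii), apply Theorem~\ref{thm:main} to $h_n$ with $\beta\to0$ slowly. Given (i), choose $\zeta_n\to0$ with $\prob(|\widetilde f_n-f_n|>\zeta_ns_n)\le\zeta_n$. Let $G$ contain the datasets on which the conditional probability of this event is below $e^{-\eps}/2$. Then $P(G^c)\le2e^\eps\zeta_n$. Let $h_n(D)$ be a median of $\widetilde f_n$ on input $D$. If $D\in G$, privacy puts the values of $h_n$ at $D$ and at all its neighbors within $\zeta_ns_n$ of $f_n(D)$. \qed
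\end{proof}

\subsection{How large must the counts be?}

For fixed $k$, the condition of Corollary~\ref{cor:tables} is the rule of~\cite{SL26}: the counts should dominate the noise variance $2/\eps^2$. The next theorem shows that neither this requirement nor the factor $\log k$ can be lowered in order, by any mechanism.

\begin{theorem}\label{thm:lower}
For every $\gamma>0$ there is $c>0$ with the following property. Let $k\ge2$ be even, $\eps\in(0,1]$, and $1\le\lambda\le c\log k/\eps^2$. There exist a table of $k/2$ equal groups with a binary outcome, a finite model $\mathcal Q$ in which all expected counts are at least $\lambda$, and a statistic $f$ with values in $\{0,1\}$, such that:
\begin{enumerate}
\item[(i)] $\tau_{\gamma\eps}(f,P)=0$ for every $P\in\mathcal Q$;
\item[(ii)] every $\eps$-DP mechanism has $\prob(|\widetilde f-f|\ge1/2)\ge1/100$ for some $P\in\mathcal Q$.
\end{enumerate}
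\end{theorem}

If $\lambda\eps^2/\log k\to0$, we may let $\gamma\to0$. The conclusion of Corollary~\ref{cor:tables} would then give $\widetilde f=f$ with probability $1-o(1)$, contradicting (ii). Thus the rule can fail even though $\eps$ is fixed and every expected count tends to infinity.

The statistic is the parity of the majority outcomes of the groups. The parameters are tuned so that some group is often within about $1/\eps$ records of a tie, while the tie itself is rarely reached. The proof is in Appendix~\ref{app:lower}.

\subsection{What remains true for sparse data?}

Below the threshold, and indeed in any i.i.d.\ model, a stable test can still be made private if we use a slightly larger sample and aim only to preserve its power. We identify a test with its rejection probability.

\begin{theorem}\label{thm:tests}
Let $f:\mathcal X^n\to[0,1]$, $\eps>0$, $\beta\in(0,1/2)$ and $r=\lceil1/(\beta\eps)\rceil$. Let $N\ge n+2r$, and put
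\[
\eta=1-n/N,\qquad \delta=\frac{\beta^2}{4r}\Bigl(\frac\eta2\Bigr)^r .
\]
There is an $\eps$-DP test $\widetilde f$ on $N$ records such that $|\E_{Q^N}\widetilde f-\E_{Q^n}f|\le4\beta$ for every distribution $Q$ on $\mathcal X$ with $\tau_\delta(f,Q^n)\le\beta/(2r)$.
\end{theorem}

The proof is in Appendix~\ref{app:tests}.

\begin{corollary}\label{cor:tests}
Take any sequence of i.i.d.\ models and target power functions. Say that tests \emph{attain} the target if they use $(1+o(1))n$ records and their power is uniformly within $o(1)$ of it. The target is attained by $\eps$-DP tests for every fixed $\eps>0$ if and only if it is attained by tests with $\tau_{\delta_n}\to0$ uniformly, for some $\delta_n\to0$.
\end{corollary}

\begin{proof}
For sufficiency, let $\beta,\eta\to0$ slowly in Theorem~\ref{thm:tests}. For necessity, a diagonal argument gives $\eps_n$-DP tests that attain the target with $\eps_n\to0$. These have $\tau_0\le\eps_n$. \qed
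\end{proof}

Theorem~\ref{thm:tests} requires $\delta$ to be exponentially small in $1/\eps$, whereas $\delta=o(\eps)$ was enough for large counts. For $N=O(n)$ and small $\eps\ge1/N$, this is unavoidable. Let the records be Bernoulli with mean either $0$ or $1/(4N\eps)$, and let $f$ indicate that some record equals $1$. Under both laws, $\tau_\delta=0$ with $\delta=e^{-n/(4N\eps)}$, and the two powers of $f$ differ by at least $1-\delta$. For an $\eps$-DP test on $N$ records, they differ by at most $\eps$ times the expected number of ones, which is $1/4$.

\section{Examples}

Assume the conditions of Corollary~\ref{cor:tables}.

\subsubsection*{Ratio statistics.}
Let group $g$ have size $n_g$ and event probability $p_g$. Put $d_g=1/(n_gp_g)$ for the log RR, and $d_g=1/(n_gp_g(1-p_g))$ for the log OR. Let $G$ be the event that all counts are within a factor $1\pm\zeta$ of their means. If $\zeta\to0$ slowly, then $P(G^c)\le2ke^{-\zeta^2\lambda/3}=o(\eps)$. On $G$, a record in group $g$ moves the log ratio by $(1+o(1))d_g$.

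Table~\ref{tab:var} compares the resulting noise with the delta-method variance for Laplace-perturbed counts, computed as in~\cite{SL26}. A sum over groups becomes a maximum. With $m$ strata and equal $d_g$, the variance falls by a factor $2m$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
\toprule
Statistic & Noisy counts & Corollary~\ref{cor:tables} (upper bound)\\
\midrule
Log RR or log OR & $2(d_1^2+d_2^2)/\eps^2$ & $2\max(d_1^2,d_2^2)/\eps^2$\\
Its mean over $m$ strata & $2\sum_gd_g^2/(m\eps)^2$ & $2\max_gd_g^2/(m\eps)^2$\\
\bottomrule
\end{tabular}
\caption{First-order variance of the privacy noise.}\label{tab:var}
\end{table}

\subsubsection*{Selected models.}
Let $f$ be the index of a selected log-linear model, or of a set of significant subgroups. Suppose that, with probability $1-o(\eps)$, leaving out any one record does not change the selection. Then the influence is zero, so the selection is released exactly with probability $1-o(1)$, under pure DP. The number of candidates plays no role.

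\section{Conclusion}

In a table whose expected counts are much larger than $\log k/\eps^2$, any statistic can be released with Laplace noise calibrated to the typical influence of one record, without knowledge of the cell probabilities. Well below this threshold the rule fails, although it survives for tests at fixed $\eps$ if $o(n)$ extra records are available.

These are existence results. The construction solves convex programs over all datasets, its constants are large, and it is not a post-processing of published noisy counts. It remains to find classes of statistics for which the same guarantee can be achieved efficiently.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In the first three lemmas, $R$ is a product distribution of full support. For a probability density $w$ with respect to $R$, we write $\E_wF=\E_R[wF]$, and $\prob_w$ for the corresponding probability.

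\subsection{Approximation by smooth functions}

\begin{lemma}\label{lem:proj}
Let $0\le a<a'$ and $p:\mathcal D\to[0,\infty)$. Define
\[
p^*(D)=\max\Bigl\{p(D),\ e^{-a}\max_{D'\sim D}p(D')\Bigr\}.
\]
There is an $a'$-smooth $q$ with $\E_R|q-p|\le2\,\E_R[p^*-p]/(a'-a)$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the set of functions $v$ with $|v(D)-v(D')|\le a'$ for all neighbors. Put $\Pi0=0$. For $p\ne0$, put $\Pi p=e^v$, where $v$ minimizes
\[
J_p(v)=\E_R[e^v-pv]
\]
over $\mathcal L$. The minimizer exists, because members of $\mathcal L$ have oscillation at most $na'$ and $\E_Rp>0$. It is unique by strict convexity.

Since $\mathcal L$ is closed under adding constants, we have
\[
\E_R\Pi p=\E_Rp,\qquad \Pi(cp)=c\,\Pi p\quad(c>0).
\]
The map $\Pi$ also preserves order. Indeed, let $0\ne p\le p'$ have minimizers $v,v'$. Both $v\wedge v'$ and $v\vee v'$ lie in $\mathcal L$, and
\[
J_p(v\wedge v')+J_{p'}(v\vee v')=J_p(v)+J_{p'}(v')-\E_R[(p'-p)(v-v')_+].
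\]
So $v\wedge v'$ minimizes $J_p$, and uniqueness gives $v\le v'$.

Next we claim that
\begin{equation}\label{eq:star}
\E_R(\Pi p)^*\le\E_Rp^*.
\end{equation}
Suppose first that $R$ is uniform on $\mathbb Z_M^n$. Let $\sigma$ add a fixed residue to a fixed coordinate. It preserves $R$ and adjacency, so $\Pi(p\circ\sigma)=(\Pi p)\circ\sigma$. From $p^*\ge e^{-a}p\circ\sigma$ we obtain $\Pi(p^*)\ge e^{-a}(\Pi p)\circ\sigma$. Also $\Pi(p^*)\ge\Pi p$. Every neighbor of $D$ has the form $\sigma(D)$, so $\Pi(p^*)\ge(\Pi p)^*$. Taking expectations proves~\eqref{eq:star}.

If $R$ has rational probabilities, it is the image of a uniform distribution under a coordinatewise surjection $\phi:\mathbb Z_M^n\to\mathcal D$. We have $(p\circ\phi)^*=p^*\circ\phi$. By uniqueness, the minimizer for $p\circ\phi$ is invariant under permutations within the fibers of each coordinate. It therefore factors through $\phi$, and $\Pi(p\circ\phi)=(\Pi p)\circ\phi$. This gives~\eqref{eq:star} for rational $R$. The general case follows by continuity: as $R$ converges to a distribution of full support, the minimizers stay bounded, and each limit point is the unique minimizer.

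Finally, let $q=\Pi p=e^v$. If $q(D)>p(D)$, then slightly decreasing $v(D)$ would decrease $J_p$. A constraint must prevent this, so some neighbor has $v(D')=v(D)+a'$. Hence $q^*(D)=e^{a'-a}q(D)$. It follows that
\[
(a'-a)\,\E_R[q\one_{q>p}]\le\E_R[q^*-q]\le\E_R[p^*-p].
\]
Since $p$ and $q$ have equal means, $\E_R|q-p|=2\E_R(q-p)_+\le2\E_R[q\one_{q>p}]$. \qed
\end{proof}

\subsection{Releasing a stable label}

\begin{lemma}\label{lem:label}
Let $w$ be a $\gamma$-smooth probability density, where $0<\gamma\le1$. Let $h$ be a function on $\mathcal D$ that takes equal values at neighbors in a set $G$, and put $\delta'=\prob_w(G^c)$. There is a $4\gamma$-DP mechanism $\widetilde h$ with $\prob_w(\widetilde h\ne h)\le C\delta'/\gamma$.
\end{lemma}

\begin{proof}
We first shrink $G$ so that different labels have no common neighbor. Let $I$ be a uniformly random subset of the range of $h$, and let $F_I=\one\{D\in G,\ h(D)\in I\}$. Apply Lemma~\ref{lem:proj} to $p=wF_I$ with $a=\gamma$ and $a'=\gamma+1$. Here $p^*-p$ vanishes on $G$ and is at most $w$ elsewhere. Dividing the resulting $q$ by $w$ gives a $3$-smooth function $z_I$ with $\E_w|z_I-F_I|\le2\delta'$. Put $m(D)=\E_I|z_I(D)-F_I(D)|$, so that $\E_wm\le2\delta'$.

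Suppose that $D,D'\in G$ have a common neighbor and different labels. With probability $1/2$, the function $F_I$ equals $1$ at one of them, say $D$, and $0$ at the other. In that case,
\[
|z_I(D)-1|+z_I(D')\ge|z_I(D)-1|+e^{-6}z_I(D)\ge e^{-6}.
\]
Thus $m(D)+m(D')\ge e^{-6}/2$. So the set $G'=\{D\in G:m(D)<e^{-6}/4\}$ contains no such pair. By Markov's inequality, $\prob_w(G')\ge1-C\delta'$.

For each label $t$, apply Lemma~\ref{lem:proj} to $p_t=w\one\{D\in G',\ h(D)=t\}$ with $a=\gamma$ and $a'=2\gamma$. On $G'$, every $p_t^*-p_t$ vanishes. At a point outside $G'$, at most one of them is nonzero, and it is at most $w$. We obtain $2\gamma$-smooth functions $q_t$ with
\begin{equation}\label{eq:labels}
\sum_t\E_R\bigl|q_t-w\one_{h=t}\bigr|\le C\delta'/\gamma .
\end{equation}
If all the $q_t$ vanish, then~\eqref{eq:labels} shows that the claim is trivial. Otherwise, output $t$ with probability $q_t/\bar q$, where $\bar q=\sum_tq_t$. This is $4\gamma$-DP. Pointwise,
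\[
\sum_t|wq_t/\bar q-q_t|=|w-\bar q|\le\sum_t|q_t-w\one_{h=t}|.
\]
The error probability equals $\frac12\sum_t\E_R|wq_t/\bar q-w\one_{h=t}|$, so it is at most the left side of~\eqref{eq:labels}. \qed
\end{proof}

\subsection{Releasing a statistic under one smooth law}

The theorem is trivial for $\beta>1/26$ once $C\ge26$. Assume from now on that $\beta\le1/26$, and put
\[
\kappa=\beta^3\eps,\qquad c_\beta=\frac{1+21\beta}{1-13\beta}\le1+68\beta .
\]
Note that $10\kappa\le\beta\eps\le1$.

\begin{lemma}\label{lem:one}
Let $w$ be a $10\kappa$-smooth probability density. Let $f,G,\tau$ satisfy~\eqref{eq:edge}, and put $\delta'=\prob_w(G^c)$ and $b=c_\beta\tau/\eps$. There is a $(1-9\beta)\eps$-DP mechanism $\mathcal M$ with
\[
\E_w\TV\bigl(\mathcal M(D),\,f(D)+bZ\bigr)\le C\beta+\frac{C\delta'}{\beta^5\eps},
\]
where the two laws are conditional on $D$.
\end{lemma}

\begin{proof}
If $\tau=0$, apply Lemma~\ref{lem:label} to $h=f$ with $\gamma=\beta\eps$. Assume now that $\tau>0$, and put $H=\tau/(\beta^2\eps)$.

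\emph{The interval.} Averaging over shifts gives $\xi\in[0,H)$ such that $f+\xi$ is within $\tau$ of $H\mathbb Z$ with $\prob_w$-probability at most $2\tau/H=2\beta^2\eps$. After this event is removed from $G$, the label $h=\lfloor(f+\xi)/H\rfloor$ takes equal values at the remaining neighbors. Lemma~\ref{lem:label}, with $\gamma=\beta\eps$, gives a $4\beta\eps$-DP label $\widetilde h$ satisfying
\[
\prob_w(\widetilde h\ne h)\le C\beta+C\delta'/(\beta\eps).
\]

\emph{The position in the interval.} Let $u\in[0,H]$ be the distance from $f+\xi$ to $2H\mathbb Z$. Then
\begin{equation}\label{eq:decode}
f+\xi=\begin{cases}hH+u,&h\text{ even},\\(h+1)H-u,&h\text{ odd}.\end{cases}
\end{equation}
The function $u$ also satisfies~\eqref{eq:edge}. Apply Lemma~\ref{lem:proj} to $p=we^{u/H}\one_G$, with $a=10\kappa+\tau/H$ and $a'=a+\kappa$. We have $p^*=p$ on $G$ and $p^*\le ew$ elsewhere, so $\E_R|q-p|\le2e\delta'/\kappa$.

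Clip $q/w$ to $[1,e]$, and let $g$ be $H$ times the logarithm of the result. Since $q/w$ is $(21\kappa+\tau/H)$-smooth, $g$ has global sensitivity at most
\[
\tau+21\kappa H=(1+21\beta)\tau .
\]
Hence $\widetilde u=g+bZ'$, with a fresh standard Laplace variable $Z'$, is $(1-13\beta)\eps$-DP. On $G$ we have $|g-u|\le H|q-p|/w$. Therefore
\[
\E_w\TV(g+bZ',u+bZ')\le\delta'+\frac{\E_w[|g-u|\one_G]}{b}
\le\delta'+\frac{2e\delta'H\eps}{\kappa\tau}=\delta'+\frac{2e\delta'}{\beta^5\eps}.
\]

The mechanism substitutes $(\widetilde h,\widetilde u)$ into~\eqref{eq:decode} and subtracts $\xi$. Its privacy parameter is $4\beta\eps+(1-13\beta)\eps=(1-9\beta)\eps$. Substituting $(h,u+bZ')$ instead would give exactly the law of $f+bZ$, by symmetry of the Laplace distribution. Adding the two error bounds proves the lemma. \qed
\end{proof}

\subsection{Unknown distribution and unknown influence}

\begin{proof}[of Theorem~\ref{thm:main}]
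Write $\tau(P)=\tau_\delta(f,P)$. It takes finitely many values, since $\mathcal D$ is finite. We consider $\eps$-DP mechanisms $K$ with output $(\widetilde f,\widetilde b)$, where $\widetilde b$ is $0$ or one of the numbers $c_\beta\tau(P)/\eps$. Let $K^\circ(D)$ be the law of $(f(D)+\widetilde bZ,\widetilde b)$, with $\widetilde b$ drawn as in $K(D)$ and $Z$ independent of it. Define the risk
\[
\rho(K,P)=\E_P\TV\bigl(K(D),K^\circ(D)\bigr)+\prob_P\bigl(\widetilde b>c_\beta\tau(P)/\eps\bigr).
\]
It suffices to find $K$ with $\sup_{P\in\mathcal P}\rho(K,P)\le C\beta$. A maximal coupling, conditional on $(D,\widetilde b)$, then gives the stated representation.

\emph{Reduction to a prior.} Choose a finite $\beta$-net for $\TV$ in each level set of $\tau$ on $\mathcal P$. Passing to the nearest net point changes the risk by at most $2\beta$. So we may assume that $\mathcal P=\{P_1,\dots,P_m\}$, ordered so that $\tau_j=\tau(P_j)$ is nondecreasing. Let $G_j$ satisfy~\eqref{eq:edge} for $\tau_j$, with $P_j(G_j^c)\le\delta$.

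Mixtures of $\eps$-DP mechanisms are $\eps$-DP. The risk is convex in $K$, because $K^\circ$ is linear in $K$. Hence the vectors in $\mathbb R^m$ that dominate some risk vector form a convex set. By the separating hyperplane theorem, it suffices to construct, for each prior $\pi$, a mechanism with $\sum_i\pi_i\rho(K,P_i)\le C\beta$. Fix $\pi$. In the analysis below, the true index $i$ is drawn from $\pi$ and then $D$ is drawn from $P_i$.

\emph{Step 1: the pilot.} Draw $R$ from the learning mechanism, whose output probabilities we denote by $A(R\mid D)$. Let $I_R$ be the set of $j$ for which $P_j/R$ is $\kappa$-smooth. Then $\prob(i\notin I_R)\le\beta$. For the given $R$, define the functions
\[
a_j=\pi_jP_j\one\{j\in I_R\},\qquad S=\sum_ja_j,\qquad s_j=(a_1+\dots+a_j)/S,
\]
with $s_0=0$. If $S\equiv0$, output $(0,0)$; this almost surely happens only when $i\notin I_R$. Otherwise $S>0$ everywhere, and all the functions $a_j/S$ and $s_j$ are $2\kappa$-smooth.

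\emph{Step 2: a tilted posterior draw.} Let $\psi$ be the probability density on $[0,1]$ proportional to $(v+\beta)^{-3}$. The constant of proportionality is at most $8\beta^2/3$, so
\[
\psi\le3/\beta,\qquad\int_0^1v\,\psi(v)\,dv\le2\beta .
\]
Select the index $j$ with probability
\[
B_R(j\mid D)=\int_{s_{j-1}}^{s_j}\psi(v)\,dv
=\frac{a_j}{S}\int_0^1\psi\bigl((1-v)s_{j-1}+vs_j\bigr)\,dv .
\]
As a function of $D$, the last integrand is $6\kappa$-smooth. Hence the selection is $8\kappa$-DP.

Given $D$, $R$ and the event $i\in I_R$, the true index has distribution $(a_i/S)_i$ and is independent of $j$. The conditional probability that $j>i$ is therefore
\begin{equation}\label{eq:order}
\sum_js_{j-1}B_R(j\mid D)\le\int_0^1v\,\psi(v)\,dv\le2\beta .
\end{equation}

\emph{Step 3: the release.} The joint probability of the values $(D,R,j)$ and the event $i\in I_R$ is
\[
W_{R,j}(D)=A(R\mid D)\,S(D)\,B_R(j\mid D).
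\]
The function $W_{R,j}/R$ is $10\kappa$-smooth, and it is nonzero for every pair $(R,j)$ that can be selected. Normalize it to a probability density $w$, and run the mechanism of Lemma~\ref{lem:one} for $(w,G_j,\tau_j)$. Output the result together with $\widetilde b=c_\beta\tau_j/\eps$. The total privacy parameter is $\kappa+8\kappa+(1-9\beta)\eps\le\eps$.

The bound on $\psi$ gives $W_{R,j}(D)\le(3/\beta)A(R\mid D)\pi_jP_j(D)$. Consequently,
\[
\sum_{R,j}W_{R,j}(G_j^c)\le\frac3\beta\sum_j\pi_jP_j(G_j^c)\le\frac{3\delta}\beta .
\]
The bound of Lemma~\ref{lem:one} is affine in $\delta'$. Averaging it over $(R,j)$ and using convexity of $\TV$, the prior average of the first term of $\rho$ is at most
\[
\prob(i\notin I_R)+C\beta+\frac{C}{\beta^5\eps}\cdot\frac{3\delta}{\beta}\le C\beta ,
\]
since $\delta=\beta^7\eps$. The event in the second term requires $j>i$. By~\eqref{eq:order}, its probability is at most $3\beta$. \qed
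\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Choose $t\ge5$ with $3e^{-t/40}\le\gamma$. Put $r=\lceil1/\eps\rceil$ and $L=\log k$. The assumptions give $(rL)^2\ge r^2L\log2\ge(\log2)/c$. So for small enough $c$, depending only on $t$, we have $rL\ge4t^2$. There is then an odd integer $N=2M-1$ with
\[
4r\le r^2L/t^2\le N\le2r^2L/t^2 .
\]
Each group will have $N$ records.

\emph{Choice of the probabilities.} For $\theta\ge0$, let $p=1/(1+e^\theta)$ and $Y\sim\mathrm{Bin}(N,p)$. Its mass function is
\begin{equation}\label{eq:tilt}
u(y)=\binom Ny2^{-N}\cosh(\theta/2)^{-N}e^{\theta(N/2-y)} .
\end{equation}
Let $T(\theta)=\prob(|Y-N/2|<r)$. At $\theta=0$, this window contains the $2r$ most likely values. By Chebyshev's inequality, a set of at most $2\sqrt N+1\le r\sqrt L$ values has probability at least $3/4$. Thus
\[
T(0)\ge\tfrac34\min(1,2/\sqrt L)\ge\tfrac34k^{-1/2}.
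\]
Also $T(\theta)\to0$ as $\theta\to\infty$. We may therefore fix $\theta$ with $T(\theta)=1/(2k)$.

Let $\mathcal Q$ consist of all assignments of event probability $p$ or $1-p$ to the $k/2$ groups. Let $f$ be the parity of the number of groups in which the event holds a majority.

\emph{The counts are large.} By~\eqref{eq:tilt} and $r\le N/4$,
\[
\frac1{2k}\le\cosh(\theta/2)^{-N}e^{\theta r}\le2^Ne^{-N\theta/4}.
\]
Hence $\theta\le4\log2+8L/N\le3+8t^2$. Every expected count is at least
\[
Np\ge\frac{e^{-3-8t^2}}{2t^2}\cdot\frac L{\eps^2},
\]
which is at least $\lambda$ for small enough $c$.

\emph{Lower bounds on $\theta$.} The window is symmetric about $N/2$, and $\cosh(\theta/2)\le e^{\theta^2/8}$. So~\eqref{eq:tilt} gives $T(\theta)\ge T(0)e^{-N\theta^2/8}$, and therefore $N\theta^2\ge4L$. We deduce that
\begin{equation}\label{eq:theta}
\theta r\ge t,\qquad\theta\ge0.8\,r/N\ge0.4\,r/M .
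\end{equation}
The first bound follows from $N\le2r^2L/t^2$. The second follows from $N\theta^2\ge4\log2$ if $\sqrt N\ge r/2$. Suppose instead that $\sqrt N<r/2$ and $\theta<r/N$. Then $|Np-N/2|\le N\theta/4<r/4$, and Chebyshev's inequality gives $T(\theta)\ge3/4$, a contradiction.

\emph{Proof of (i).} Let $J=\lceil r/10\rceil$. For $1\le j\le J$,
\[
\frac{u(M-j)}{u(M)}=e^{\theta j}\prod_{l=0}^{j-1}\frac{M-l}{M+l}
\ge\exp\Bigl(\theta j-\frac{2j(j-1)}M\Bigr)\ge e^{\theta j/2}.
\]
Here we used $\log\frac{M+l}{M-l}\le4l/M$ for $l\le M/2$, and then~\eqref{eq:theta}. All these values $M-j$ lie in the window. By the inequality of arithmetic and geometric means,
\[
\frac1{2k}\ge u(M)\sum_{j=1}^Je^{\theta j/2}\ge u(M)\,\frac r{10}\,e^{t/40}.
\]
Fix $P\in\mathcal Q$. Let $G$ be the event that no group has exactly $M$ records with its less likely outcome. A majority changes only when this number moves between $M-1$ and $M$, so $f$ takes equal values at neighbors in $G$. Finally,
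\[
P(G^c)\le\frac k2\,u(M)\le\frac{3e^{-t/40}}r\le\gamma\eps .
\]

\emph{Proof of (ii).} By randomly permuting the records within groups, we may assume that the mechanism depends only on the vector $x$ of event counts. Draw $P$ uniformly from $\mathcal Q$. The counts $x_g$ are then independent and symmetric about $N/2$. The event $E$ that some group has $|x_g-N/2|<r$ has probability
\[
1-\bigl(1-1/(2k)\bigr)^{k/2}\ge1-e^{-1/4}.
\]
On $E$, obtain $x'$ from $x$ by replacing $x_g$ with $N-x_g$ in the first such group. This map is a probability-preserving involution of $E$, and it flips $f$. It changes at most $2r-1$ records, and $(2r-1)\eps\le3$.

Let $\mathrm{err}(x)=\prob(|\widetilde f-f|\ge1/2\mid x)$. Privacy gives $\mathrm{err}(x)\ge e^{-3}(1-\mathrm{err}(x'))$, and the same with $x$ and $x'$ exchanged. Thus $\mathrm{err}(x)+\mathrm{err}(x')\ge2/(1+e^3)$. The average error is at least $(1-e^{-1/4})/(1+e^3)>1/100$. \qed
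\end{proof}

\section{Proof of Theorem~\ref{thm:tests}}\label{app:tests}

\begin{proof}
For $D\in\mathcal X^N$ and a set $A$ of at most $r$ positions, let $\bar f_A(D)$ be the mean of $f$ over ordered samples of $n$ distinct positions outside $A$. Write $\bar f=\bar f_\emptyset$, and define
\begin{align*}
\mathcal G&=\{D:|\bar f_A(D)-\bar f(D)|\le\beta\text{ for all }|A|\le r\},\\
g(D)&=\min\Bigl\{1,\ \inf_{D'\in\mathcal G}\bigl(\bar f(D')+d(D,D')/r\bigr)\Bigr\},
\end{align*}
where $d$ is Hamming distance. Neither definition involves $Q$. The test rejects with probability $\widetilde f=\beta+(1-2\beta)g$. This lies in $[\beta,1-\beta]$ and changes by at most $1/r\le\beta\eps$ between neighbors, so the test is $\eps$-DP.

Suppose that $D,D'\in\mathcal G$ differ in a set $A$ of at most $r$ positions. Then $\bar f_A(D)=\bar f_A(D')$, so $|\bar f(D)-\bar f(D')|\le2\beta$. Datasets at a greater distance contribute more than $1$ to the infimum. Hence $|g-\bar f|\le2\beta$ and $|\widetilde f-\bar f|\le3\beta$ on $\mathcal G$. Since $\E_{Q^N}\bar f=\E_{Q^n}f$, it remains to show that $Q^N(\mathcal G^c)\le\beta$.

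Let $G\subseteq\mathcal X^n$ satisfy~\eqref{eq:edge} with $\tau=\beta/(2r)$ and $Q^n(G^c)\le\delta$. Let $\nu(D)$ be the fraction of ordered $n$-samples of $D$ that fall outside $G$, so that $\E\nu\le\delta$. A random sample avoids a given set of at most $r$ positions with probability at least $(\eta/2)^r$. Conditionally on doing so, it falls outside $G$ with probability at most $\nu(D)(2/\eta)^r$.

Take $|A|<r$ and $i\notin A$. Draw a uniform sample avoiding $A$. If it uses $i$, replace $i$ by a uniform unused position outside $A$. The result is a uniform sample avoiding $A\cup\{i\}$, and the two samples are equal or neighboring. Therefore
\[
|\bar f_A(D)-\bar f_{A\cup\{i\}}(D)|\le\frac\beta{2r}+2\nu(D)\Bigl(\frac2\eta\Bigr)^r .
\]
Summing at most $r$ such steps shows that $D\in\mathcal G$ whenever $\nu(D)\le\beta(\eta/2)^r/(4r)=\delta/\beta$. Markov's inequality now gives $Q^N(\mathcal G^c)\le\beta$. \qed
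\end{proof}

\end{document}
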